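# Explainable $k$-means. Most trees are big enough!

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold decision tree with $k$ leaves may cost $\Omega(k)$ times more than the optimal $k$-means clustering. Makarychev and Shan (STOC 2022) reduced this ratio to $\tilde O(\log^2 k/\delta)$ by giving the tree $(1+\delta)k$ leaves while the optimum keeps $k$ clusters. We prove that this advantage is rarely needed. For *every* data set and all but a $\delta$ fraction of the integers $k\le K$, a tree with $k$ leaves is $\tilde O(\log^2K/\delta)$ competitive against the optimum with the *same* $k$.

If the size of a clustering is measured by its entropy, the logarithms disappear as well. For every distribution, in every dimension, threshold trees are within a factor $O(1/\delta)$ of Shannon's distortion–rate function at all but a $\delta$ fraction of rates. For log-concave distributions, they are within a universal constant at every rate. For fixed $\delta$, the first bound is optimal up to a $\log\log K$ factor. The second is optimal up to a constant.

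## 1 Introduction

This paper asks how often it is expensive to explain a $k$-means clustering. We use the model of Dasgupta, Frost, Moshkovitz, and Rashtchian (2020). A *threshold tree* $\mathcal T$ routes a point $x\in\mathbb R^d$ to a leaf by tests of the form $x_i\le\theta$. Every leaf carries a center, and $\mathcal T(x)$ denotes the center that $x$ reaches. On a data set $X$,
$$\operatorname{cost}(X,\mathcal T)=\sum_{x\in X}\|x-\mathcal T(x)\|^2 .$$
The *price of explainability* $P_k(X)$ is the least cost of a tree with at most $k$ leaves, divided by the optimal $k$-means cost $\operatorname{OPT}_k(X)$.

In the worst case, the price is nearly linear in $k$. In experiments, it is small (Frost, Moshkovitz, and Rashtchian, 2020). Makarychev and Shan (2022) proposed a reason for this gap. They constructed a tree with $(1+\delta)k$ leaves and cost $\tilde O(\log^2k/\delta)\operatorname{OPT}_k(X)$. Hence the price is polylogarithmic *provided that*
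$$\operatorname{OPT}_k(X)\approx\operatorname{OPT}_{(1+\delta)k}(X).$$
They observed that this condition holds on real data, and that it can fail badly in general.

Two questions remain. Is any assumption on the data needed? And is there a sense in which the price is a constant, as the experiments suggest? We answer both by fixing the data and varying the size of the clustering. For every size there is a hard data set, but no data set is hard for many sizes.

### 1.1 Our Results

Throughout, $\log$ is the binary logarithm and $O(\cdot)$ hides universal constants. For $K\ge2$ and $\delta\in(0,1]$, let
$$\Gamma(K,\delta)=\frac{\log^2K}{\delta}\,\log\frac{2\log K}{\delta}.$$

**Theorem 1.1.** *For every data set $X\subset\mathbb R^d$, every integer $K\ge2$, and every $\delta\in(0,1)$, all but at most $\delta K$ of the integers $k\in\{1,\dots,K\}$ satisfy*
$$P_k(X)\le O(\Gamma(K,\delta)).$$
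*Moreover, $\frac1K\sum_{k=1}^KP_k(X)=O(\log^4K)$.*

The bound does not depend on the dimension, the number of points, or the aspect ratio. The trees can be found in expected polynomial time. In particular, every interval $[k,(1+\delta)k]$ contains an integer $k'$ for which a tree with $k'$ leaves costs $\tilde O(\log^2k/\delta)\operatorname{OPT}_{k'}(X)$. The bi-criteria theorem has $\operatorname{OPT}_k(X)$ in this place, which can be arbitrarily larger.

Our second result measures size by entropy, as in variable-rate quantization. Let $Z$ be a random vector in $\mathbb R^d$ with $\mathbf E\|Z\|^2<\infty$, for instance a random point of a data set. The cost of a tree is now $\mathbf E\|Z-\mathcal T(Z)\|^2$. Its *entropy* $H(\mathcal T)$ is the entropy, in nats, of the leaf containing $Z$. Thus $e^{H(\mathcal T)}$ is the effective number of clusters. For a rate $R\ge0$, define
$$G(R)=\inf\big\{\mathbf E\|Z-\mathcal T(Z)\|^2:\ \mathcal T\text{ is a random tree independent of }Z,\ \mathbf E\,H(\mathcal T)\le R\big\},$$
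$$D(R)=\inf\big\{\mathbf E\|Z-Y\|^2:\ I(Z;Y)\le R\big\}.$$
Here $D$ is Shannon's distortion–rate function. It is a lower bound on the cost of every randomized clustering of expected entropy at most $R$, explainable or not. In particular, $D\le G$.

**Theorem 1.2.** *For every $Z$, every $R_0>0$, and every $\delta\in(0,1)$,*
$$G(R)\le O(1/\delta)\cdot D(R)$$
*for all $R\in[0,R_0]$ outside a set of measure at most $\delta R_0$.*

Thus, at 99% of rates, asking about one coordinate at a time is within a universal constant of the best possible compression. It also follows that $G((1+\delta)R)\le O(1/\delta)D(R)$ for *every* $R$. For a finite data set, all the trees used are snapshots of one random growth process, which needs no reference clustering. The theorem controls entropy only, and the number of leaves may be much larger than $e^R$.

There are no exceptional rates when the curve $D$ has no elbow, in the following sense.

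**Theorem 1.3.** *Suppose that $g\le D\le\gamma g$ on $[0,r]$, where $g$ is positive, continuous, non-increasing, and $\ln g$ is convex. Then $G(r)\le O(\gamma^2)D(r)$. Consequently, if $Z$ is log-concave, with any covariance matrix, then $G(R)\le O(1)\cdot D(R)$ for all $R\ge0$.*

Finally, Theorem 1.1 is almost optimal and Theorem 1.2 is optimal.

**Theorem 1.4.** *Let $0<\delta\le1/2000$.*

*(a) For every sufficiently large $K$, there is a data set with $P_k(X)=\Omega(\log^2K/\delta)$ for more than $\delta K$ integers $k\le K$.*

*(b) There are a finitely supported $Z$ and $R_0>0$ such that $G(R)>\Omega(1/\delta)\cdot D(R)$ for all $R\in[(1-\delta)R_0,R_0]$.*

Part (a) follows directly from the lower bound of Makarychev and Shan (2022).

### 1.2 Related Work

Dasgupta et al. (2020) proved that $P_k=O(k^2)$. Makarychev and Shan (2021), Gamlath, Jia, Polak, and Svensson (2021), and Esfandiari, Mirrokni, and Narayanan (2022) improved this to $\tilde O(k)$. The last two papers also give instances with price $\Omega(k)$. Gupta, Pittu, Svensson, and Yuan (2023) obtained the upper bound $O(k\log\log k)$. Sublinear bounds with $k$ leaves are known in low dimension (Charikar and Hu, 2022). Fleissner, Zarvandi, and Ghoshdastidar (2026) give data-dependent bounds for $k$-medians and kernel clustering of separated mixtures.

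The closest work is that of Makarychev and Shan (2022), and our first algorithm is a variant of their *Divide-and-Share*. We take from it the distribution of cuts around the median, the sharing of centers close to a cut, and the recursive analysis through fallback centers. The new ingredients are individual budgets for centers, a rule for passing budgets on, and a way to choose budgets from *finer* clusterings. For the last step we use nested clusterings, following Plaxton (2006) and Lin, Nagarajan, Rajaraman, and Williamson (2010).

Entropy-constrained quantization is a classical subject; see Chou, Lookabaugh, and Gray (1989). Ziv (1985) showed that a randomly shifted grid loses at most $0.754$ bits per coordinate against the best vector quantizer. That loss is linear in $d$, so it gives no guarantee in the clustering regime $R\ll d$. Dasgupta and Freund (2009) obtained tree quantizers that adapt to the intrinsic dimension by giving up axis-parallel cuts.

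Our growth process is normalized so that entropy increases at a speed equal to the current cost. This imitates the I-MMSE identity for Gaussian channels (Guo, Shamai, and Verdú, 2005) and the measure decompositions of Eldan (2020). The log-concave case of Theorem 1.3 uses the slicing theorem of Klartag and Lehec (2025).

## 2 Preliminaries

All norms are Euclidean, and a data set is a finite multiset. If $\operatorname{OPT}_k(X)=0$, then some tree with at most $k$ leaves also has cost $0$, and we set $P_k(X)=1$.

A *median* of a finitely supported distribution is a point $m$ such that, for each $i$, each of the half-spaces $\{x_i<m_i\}$ and $\{x_i>m_i\}$ has probability at most $1/2$. We always take the lowest median in each coordinate. For a finite set, we use the uniform distribution.

A *cut* $(i,\theta)$ divides space into $\{x_i\le\theta\}$ and $\{x_i>\theta\}$. The side containing $m$ is *inner* and the other is *outer*. The *weight* of a set of cuts is its measure under the density $2|\theta-m_i|\,d\theta$, summed over $i$. We ignore the finitely many cuts that pass through a median, a center, or a point under consideration, since they have weight zero.

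**Lemma 2.1.** *Let $c,c'\in\mathbb R^d$ and $\varepsilon\in(0,1)$.*

*(a) The cuts with $|\theta-c_i|\le\varepsilon|c_i-m_i|$ have weight $4\varepsilon\|c-m\|^2$.*

*(b) The remaining cuts that separate $c$ from $m$ have weight $(1-\varepsilon)^2\|c-m\|^2$.*

*(c) The cuts that separate $c$ from $c'$ have weight at least $\|c-c'\|^2/2$.*

*Proof.* In each coordinate, use $\int_0^a2t\,dt=a^2$ and $\int_a^b2|t|\,dt\ge(b-a)^2/2$. ∎

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. We use the elementary bounds
$$h(q)\le q\ln\frac eq\le2q^{2/3}\quad(0<q\le1),\qquad h(F)\ge\max\Big\{F,\ \frac F2\ln\frac eF\Big\}\quad(0<F\le\tfrac12).\tag{1}$$

The function $G$ is non-increasing, and it is convex because random trees can be mixed. Fine finite grids show that $G(R)\to0$ as $R\to\infty$. Also, $G(0)=D(0)=\mathbf E\|Z-\mathbf EZ\|^2$.

## 3 Algorithms

### 3.1 Divide-and-Share with Budgets

The first algorithm receives distinct centers $c^1,\dots,c^k$, *budgets* $b_1,\dots,b_k\in(0,1]$, and an integer $K\ge\max\{k,2\}$. Put
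$$\ell=\log K,\qquad\kappa=\frac1{256\,\ell}.$$
Each node $u$ holds a set $C_u$ of centers and a budget $b_u(c)$ for each of them. The root holds the input. A cut is *proper* at $u$ if each of its sides contains a center of $C_u$.

> **While some leaf $u$ has $|C_u|\ge2$:**
>
> 1. Let $m$ be the median of $C_u$. Split $u$ by a proper cut $(i,\theta)$, sampled in proportion to weight.
> 2. Send each $c\in C_u$, with its budget, to the child on its side of the cut.
> 3. The cut *shares* $c$ if $|\theta-c_i|\le\kappa\,b_u(c)\,|c_i-m_i|$. Send each shared center, with its budget, to the other child too.
> 4. The cut is *near* $c$ if $|\theta-c_i|\le|c_i-m_i|/2$. The *fallback* of $c$ is the center closest to $c$ among those of $C_u$ lying on the opposite side of the cut. For each $c$ that the cut is near, raise the budget of its fallback, in the child on that opposite side, to $\kappa\,b_u(c)$ if it is smaller.
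>
> Label every leaf with its only center.

**Theorem 3.1.** *The expected number of leaves is at most $k+\sum_jb_j$. If $\max_jb_j\le K\min_jb_j$, then for every $x\in\mathbb R^d$ and every $j$,*
$$\mathbf E\|x-\mathcal T(x)\|^2\le O(\Gamma(K,b_j))\,\|x-c^j\|^2 .$$

Each center therefore pays for its own protection and receives a guarantee that depends on its own budget.

### 3.2 Growing a Tree without Centers

The second algorithm receives a finitely supported $Z$ and runs in continuous time. For a leaf $u$, let $m^u$ be the median of $Z$ conditioned on $Z\in u$. Let $F_u(i,\theta)\le1/2$ be the conditional probability of the outer side of the cut $(i,\theta)$.

> Start with a single leaf. Independently for each leaf $u$, split it by the cut $(i,\theta)$ at rate $w_u(i,\theta)\,d\theta$, where
> $$w_u(i,\theta)=2|\theta-m^u_i|\cdot\frac{F_u(i,\theta)}{h(F_u(i,\theta))},$$
> and $w_u(i,\theta)=0$ if $F_u(i,\theta)=0$. Let $\mathcal T_t$ be the tree at time $t$, with every leaf labeled by its median.

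The partition of the support induced by $\mathcal T_t$ is a Markov chain with finitely many states and finite rates. It is eventually absorbed at the partition into single points.

## 4 Proof Overview

### 4.1 Counting Leaves

Divide $\{1,\dots,K\}$ into blocks on which the clustering cost changes by a constant factor. Suppose we take the clustering at the start of a block and explain it with $s$ extra leaves. The resulting tree is good for all but the first $s$ values of $k$ in that block. So we need the total number of extra leaves, over all blocks, to be at most $\delta K$.

Applying the bi-criteria theorem to each block loses a factor equal to the number of blocks. This is about $\log(\operatorname{OPT}_1/\operatorname{OPT}_K)$ and may be as large as $K$. However, short blocks have a special structure. If a few additional centers remove most of the cost, then most of the cost lies in a few clusters. We give a large budget only to clusters that will be split soon, and geometrically smaller budgets to clusters that survive for more blocks. Each cluster then spends only $O(\delta)$ over its whole life.

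The difficulty is that a point of a well-protected center may fall back on a poorly protected one. Step 4 of the algorithm handles this. The guarantee depends only logarithmically on the guarantee of the fallback, so passing on a $\kappa$ fraction of the budget is enough.

### 4.2 Counting Entropy

Let $Y$ be any description of $Z$ with $I(Z;Y)\le R$ and mean squared error $\eta$. The entropy of a tree consists of its information about $Y$, which is at most $R$, and the *wasted entropy* $H(\text{leaf}\mid Y)$. If the current cost is $V$, our process gains entropy at speed exactly $V$ and wastes it at speed $O(\sqrt{\eta V})$. Hence nearly every bit is useful while $V\gg\eta$. This gives an integral inequality between $G$ and $D$ (Lemma 8.2). Convexity of $G$ then shows that the accumulated waste can matter only on a small set of rates.

## 5 Expected Number of Leaves

We prove the first part of Theorem 3.1. For a partially built tree, let
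$$\Phi=\sum_{\text{leaves }u}\ \sum_{c\in C_u}\Big(1+b_u(c)\,\frac{\log|C_u|}{\ell}\Big).$$
Initially $\Phi\le k+\sum_jb_j$, and $\Phi$ is always at least the number of leaves. We show that a split does not increase $\Phi$ in expectation.

For every center $c$ sent to the outer child, shared or not, $c_i-m_i$ is nonzero and has the sign of $\theta-m_i$. So the outer child holds at most $|C_u|/2$ centers. The inner child holds at most $|C_u|$. Fix $c\in C_u$, and write $b=b_u(c)$ and $v=\|c-m\|^2$. Lemma 2.1 gives the following.

* The cuts that share $c$ have weight $4\kappa bv$. The additional copy adds at most $2$ to $\Phi$.
* The cuts near $c$ have weight $2v$. The raise in Step 4 adds at most $\kappa b$.
* The cuts that send $c$ only to the outer child have weight $(1-\kappa b)^2v\ge v/2$, and all of them are proper. Before any raise, they decrease the term of $c$ by at least $b/\ell=256\kappa b$.

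Nothing else increases $\Phi$. Hence the expected change due to $c$, multiplied by the total weight of proper cuts, is at most $(8+2-128)\kappa bv\le0$.

So after any number of steps, the expected number of leaves is at most $k+\sum_jb_j$. Each step adds a leaf. By monotone convergence, the algorithm stops almost surely and the final tree satisfies the same bound. ∎

## 6 Approximation Factor

We now prove the second part of Theorem 3.1. Fix $x$. If $x$ is a center, then $\mathcal T(x)=x$, so assume that it is not.

### 6.1 Bounds on the Diameter

We track the diameter through the smoother quantity
$$S(C)=\sum_{\{c',c''\}\subseteq C}\|c'-c''\|^{2\ell}.$$

**Lemma 6.1.** *Consider a node holding a set $C$ of diameter $\Delta>0$. Let $\Lambda$ be the weight of its proper cuts, and let $C'$ be the set held by the child on the side of $x$. Then*
$$\Delta^2\le S(C)^{1/\ell}\le4\Delta^2\qquad\text{and}\qquad\mathbf E\Big[1-\frac{S(C')}{S(C)}\Big]\ge\frac{\Delta^2}{32\Lambda}.$$

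*Proof.* There are at most $K^2/2=4^\ell/2$ pairs. This gives the first claim. It also shows that pairs at distance less than $\Delta/2$ contribute at most $\Delta^{2\ell}/2\le S(C)/2$.

Let $c\in C$. In each coordinate, at least half of the centers $c'$ satisfy $|c_i-c'_i|\ge|c_i-m_i|$. Averaging over $c'$ gives $\|c-m\|^2\le2\Delta^2$, as in Makarychev and Shan (2022). So the cuts sharing $c$ have weight at most $8\kappa\Delta^2$.

Now take a pair at distance at least $\Delta/2$. The cuts that separate it and share neither member are proper. By Lemma 2.1(c), they have weight at least $\Delta^2/8-16\kappa\Delta^2\ge\Delta^2/16$. After such a cut, neither child holds both members. These pairs account for at least half of $S(C)$, and the second claim follows. ∎

### 6.2 Cost of Separation

Let $\beta=\min_jb_j$. A *state* is a nonempty subset of the input centers with budgets in $[\beta,1]$. The distribution of the subtree below a node depends only on the state of that node. For $b\in[0,1]$, let
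$$A(b)=\sup\frac{\mathbf E\|x-\mathcal T(x)\|^2}{\|x-c\|^2}.$$
The supremum is over all states, with $\mathcal T$ built from that state, and all centers $c$ of the state whose budget is at least $b$. Since $x$ is not a center, $1\le A(b)\le A(0)<\infty$. Also, $A(b)=A(0)$ for $b\le\beta$.

Fix a state and a center $c$ in it with budget at least $b>0$. Put $\rho=\|x-c\|$. Let $C_0\supseteq C_1\supseteq\cdots$ be the sets held along the path of $x$. Let $\Delta_t$ be their diameters and $\Lambda_t$ the weights of their proper cuts. Let $\tau$ be the first $t$ for which $c\notin C_t$ or $\Delta_t\le\rho$. The budget of $c$ stays at least $b$ as long as $c\in C_t$.

Let $\Omega$ be the set of cuts separating $x$ from $c$. For $\omega\in\Omega$, define
$$M_t(\omega)=\rho+\min\{\|c-c'\|:\ c'\in C_t\text{ lies on the same side of }\omega\text{ as }x\},$$
with $\min\emptyset=\infty$. This quantity is non-decreasing in $t$. Call step $t$ *active* for $\omega$ if $t<\tau$ and $M_t(\omega)<\infty$. Equivalently, $t<\tau$ and $\omega$ is proper at step $t$. The active steps form an initial segment, and $M_t(\omega)\le2\Delta_t$ at each of them.

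**Lemma 6.2.** *For every $\omega\in\Omega$ and every $A\ge1$,*
$$\mathbf E\sum_{t\text{ active}}\frac{\min\{4\Delta_t^2,\ A\,M_t(\omega)^2\}}{\Lambda_t}\le512\,\ell\,\ln(1+8A).$$

*Proof.* At an active step, put
$$z_t=\frac{A\,M_t(\omega)^2}{S(C_t)^{1/\ell}}\le4A,\qquad\phi_t=1-\frac{S(C_{t+1})}{S(C_t)},\qquad z_t'=z_t\Big(1+\frac{\phi_t}\ell\Big)\le8A .$$
If step $t+1$ is also active, then $z_{t+1}\ge z_t(1-\phi_t)^{-1/\ell}\ge z_t'$. Telescoping, and using $\ln(1+s)\ge s/2$ on $[0,1]$, we get
$$\ln(1+8A)\ge\sum_{t\text{ active}}\ln\frac{1+z'_t}{1+z_t}=\sum_{t\text{ active}}\ln\Big(1+\frac{z_t}{1+z_t}\cdot\frac{\phi_t}{\ell}\Big)\ge\sum_{t\text{ active}}\frac{\phi_t\min\{1,z_t\}}{4\ell}.$$
The history before step $t$ determines $z_t$ and whether the step is active. By Lemma 6.1, the conditional expectation of $\phi_t$ is at least $\Delta_t^2/(32\Lambda_t)$. The same lemma gives $\min\{4\Delta_t^2,AM_t(\omega)^2\}\le4\Delta_t^2\min\{1,z_t\}$. Taking expectations finishes the proof. ∎

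**Lemma 6.3.** *Let $a(b)=\ln(1+8A(b))$. For every $b\in(0,1]$,*
$$A(b)\le4+512\,\ell\,\Big(\frac{2\,a(\kappa b)}{\kappa b}+3\,a(0)\Big).\tag{2}$$

*Proof.* If $c\in C_\tau$, the final cost of $x$ is at most $(\rho+\Delta_\tau)^2\le4\rho^2$. Otherwise, step $t=\tau-1$ used a cut $\omega=(i,\theta)\in\Omega$ that does not share $c$, and this step is active for $\omega$. The final cost is then at most $(\rho+\Delta_t)^2\le4\Delta_t^2$. Moreover, the fallback of $c$ belongs to $C_{t+1}$ and is within distance $M_t(\omega)$ of $x$. Let $m$ be the median at step $t$. There are two cases.

* *The cut is near $c$.* The fallback then has budget at least $\kappa b$, so the conditional expected cost is at most $A(\kappa b)M_t(\omega)^2$. Since $c$ is not shared, $|c_i-m_i|\le|\theta-c_i|/(\kappa b)$. Hence $|\theta-m_i|\le2|\theta-c_i|/(\kappa b)$.
* *The cut is not near $c$.* The conditional expected cost is at most $A(0)M_t(\omega)^2$, and $|\theta-m_i|\le3|\theta-c_i|$.

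At step $t$, a proper cut has probability density $2|\theta-m_i|/\Lambda_t$. Sum over $t$, integrate over $\Omega$, and apply Lemma 6.2 to each $\omega$, once with $A=A(\kappa b)$ and once with $A=A(0)$. We obtain
$$\mathbf E\|x-\mathcal T(x)\|^2\le4\rho^2+512\,\ell\Big(\frac{2\,a(\kappa b)}{\kappa b}+3\,a(0)\Big)\sum_i\int_{(i,\theta)\in\Omega}2|\theta-c_i|\,d\theta .$$
The last sum equals $\rho^2$. ∎

It remains to solve the recurrence. Taking $b=\beta$ in (2) gives $A(0)\le O(\ell^2/\beta)\,a(0)$. Take logarithms and use $\ln a\le a/2$ to get $a(0)=O(\log(2\ell/\beta))$.

Now let $0<b\le\min\{1,K\beta\}$. Then $a(0)=O(\log(2\ell K/b))=O(\ell/b)$. Since $a(\kappa b)\ge1$, inequality (2) becomes
$$A(b)\le O(\ell^2/b)\cdot a(\kappa b).\tag{3}$$
Taking logarithms again, $a(b)\le O(\log(2\ell/b))+a(\kappa b)/2$. The function $a$ is bounded, so iterating gives
$$a(b)\le\sum_{t\ge0}2^{-t}\,O\Big(\log\frac{2\ell}{\kappa^tb}\Big)=O\Big(\log\frac{2\ell}b\Big).$$
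Apply this bound at $\kappa b$ and substitute it into (3) to get $A(b)=O(\Gamma(K,b))$. Every input budget is at most $\min\{1,K\beta\}$, so Theorem 3.1 follows. ∎

## 7 Price for Most Values of $k$

In this section, we prove Theorem 1.1. The price is $1$ when $k=1$ or $\operatorname{OPT}_k=0$. Decreasing $K$ if necessary, we may therefore assume that $\operatorname{OPT}_K>0$.

Let $U_j=16^{-j}\operatorname{OPT}_1$, and let $J$ be the largest $j$ with $\operatorname{OPT}_K\le U_j$. For $0\le j\le J$, let $k_j$ be the smallest $k$ with $\operatorname{OPT}_k\le U_j$. We begin with the standard nesting argument.

**Lemma 7.1.** *There are partitions $\mathcal P_0,\dots,\mathcal P_J$ of $X$, each refining the previous one, such that $\mathcal P_j$ has at most $k_j$ clusters and $k$-means cost at most $4U_j$.*

*Proof.* Let $O_j$ be an optimal set of $k_j$ centers. Let $g_J(x)$ be the point of $O_J$ closest to $x$. For $j<J$, let $g_j(x)$ be the point of $O_j$ closest to $g_{j+1}(x)$, with ties broken by a fixed rule. The nonempty fibers of these maps form nested partitions. By the triangle inequality,
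$$\|x-g_j(x)\|\le2\|x-g_{j+1}(x)\|+\operatorname{dist}(x,O_j).$$
By downward induction and Minkowski's inequality,
$$\Big(\sum_x\|x-g_j(x)\|^2\Big)^{1/2}\le4\sqrt{U_{j+1}}+\sqrt{U_j}=2\sqrt{U_j}.\qquad∎$$

Let $n_j=|\mathcal P_j|$ and $n_{J+1}=K+1$. Since $n_0=1$, the *blocks* $[n_j,n_{j+1})$ partition $\{1,\dots,K\}$. Every $k$ in block $j$ satisfies
$$\operatorname{OPT}_k>U_j/16.\tag{4}$$
For $j<J$, this holds because $k<n_{j+1}\le k_{j+1}$. For $j=J$, it holds by the choice of $J$.

Put $s_i=n_{i+1}-n_i$ for $i<J$, and $s_J=K$. Then $\sum_is_i\le2K$.

**Budgets.** Fix a nonempty block $j$. The *last level* of a cluster $P\in\mathcal P_j$ is the largest $i\le J$ with $P\in\mathcal P_i$. At most $s_i$ clusters have last level $i$, because for $i<J$ each of them is split in $\mathcal P_{i+1}$. Their total cost is at most $4U_i$, because they all belong to $\mathcal P_i$.

Let $\delta'=\delta/12$. Give the centroid of each cluster with last level $i$ the budget
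$$\delta'\max\{4^{j-i},\,1/K\}.$$
If several centroids coincide, keep one copy with the largest of their budgets. The budgets differ by a factor of at most $K$, and their sum is at most
$$B_j=\delta'\Big(1+\sum_{i\ge j}4^{j-i}s_i\Big).$$

**The tree for block $j$.** Apply Theorem 3.1. The function $\Gamma(K,\cdot)$ is decreasing, and $\Gamma(K,4^{-t}\delta')\le4^t(1+2t)\Gamma(K,\delta')$. Hence the expected cost is at most
$$O(\Gamma(K,\delta'))\sum_{t\ge0}4^t(1+2t)\cdot4\cdot16^{-t}U_j=O(\Gamma(K,\delta))\,U_j .$$
The number of leaves minus the number of distinct centers is nonnegative and has expectation at most $B_j$. By Markov's inequality, with probability at least $1/3$, the tree has at most $n_j+\lfloor3B_j\rfloor$ leaves and cost $O(\Gamma(K,\delta))U_j$. By (4), all but the first $\lfloor3B_j\rfloor$ values of $k$ in the block have price $O(\Gamma(K,\delta))$.

**Exceptions.** There are at most $K$ nonempty blocks. So the total number of exceptional $k$ is at most
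$$3\delta'\Big(K+\frac43\sum_is_i\Big)\le11\,\delta'K\le\delta K .$$

For the average, apply this bound with $\delta=t/(2K)$. It shows that the $t$-th largest of $P_1,\dots,P_K$ is $O((K/t)\log^3K)$. Summing over $t$ completes the proof of Theorem 1.1. ∎

**Remark.** The proof is unchanged if $\operatorname{OPT}_k$ is replaced by the cost of the best solution with at most $k$ centers found by a constant factor approximation algorithm. All the trees are then computed in expected polynomial time.

## 8 Price for Most Rates

Throughout this section, $\alpha=134$.

### 8.1 Wasted Entropy

We first analyze a single coordinate of a single leaf.

**Lemma 8.1.** *Let $\xi$ be a finitely supported real random variable with median $0$. For $\theta\ne0$, let $B_\theta$ be the indicator of $\xi/\theta>1$. Let $F(\theta)=\mathbf EB_\theta$ and $w(\theta)=2|\theta|F(\theta)/h(F(\theta))$, with $w=0$ where $F=0$. Let $Y$ be any random vector and $y$ a real function of $Y$. Put $v=\mathbf E\xi^2$ and $\eta=\mathbf E(\xi-y)^2$. Then*
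$$\int w(\theta)\,H(B_\theta)\,d\theta=v\qquad\text{and}\qquad\int w(\theta)\,H(B_\theta\mid Y)\,d\theta\le\alpha\sqrt{\eta v}.$$

*Proof.* The first integral equals $\int2|\theta|F(\theta)\,d\theta=v$. The second is at most the first, so we may assume that $\eta\le v$. Then $\mathbf Ey^2\le4v$.

Let $\sigma^2=\mathbf E[(\xi-y)^2\mid Y]$. Let $q=q(\theta,Y)$ be the conditional probability, given $Y$, that $\theta$ lies between $\xi$ and $y$. For fixed $Y$ and almost every $\theta$, the conditional mean of $B_\theta$ is $q$ or $1-q$. So the second integral equals $\mathbf E\int w\,h(q)\,d\theta$. We also have
$$\int2|\theta-y|\,q\,d\theta=\sigma^2\qquad\text{and}\qquad q\le\frac{\sigma^2}{(\theta-y)^2}.$$

*Thresholds with $|\theta|\le2|y|$.* By (1), $w\le2|\theta|\le4|y|$, and
$$\int h(q)\,d\theta\le2\int\min\{1,(\sigma/|s|)^{4/3}\}\,ds=16\sigma .$$
By Cauchy–Schwarz, these thresholds contribute at most $64\,\mathbf E[|y|\sigma]\le128\sqrt{\eta v}$.

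*Thresholds with $|\theta|>2|y|$.* Here $|\theta|\le2|\theta-y|$, so $\mathbf E\int_{|\theta|>2|y|}2|\theta|\,q\,d\theta\le2\eta$. When $F>0$, inequality (1) and $\ln s\le\sqrt s$ give
$$h(q)\le q\ln\frac eF+q\ln\frac Fq\le q\ln\frac eF+\sqrt{qF}.$$
By (1) again, $w\,h(q)\le2|\theta|\,(2q+\sqrt{qF})$. By Cauchy–Schwarz, these thresholds contribute at most $4\eta+\sqrt{2\eta v}\le6\sqrt{\eta v}$. ∎

The next inequality implies both Theorem 1.2 and Theorem 1.3.

**Lemma 8.2.** *If $0\le R\le r$ and $G(r)>0$, then*
$$r-R\le\alpha\int_0^r\sqrt{\frac{D(R)}{G(s)}}\;ds .$$

*Proof.* Suppose first that $Z$ has finite support. Fix $Y$ with $I(Z;Y)\le R$ and $\eta=\mathbf E\|Z-Y\|^2<\infty$. Run the process of Section 3.2 independently of $(Z,Y)$. For the tree $\mathcal T_t$, consider its cost, the entropy of the leaf of $Z$, and the conditional entropy of that leaf given $Y$. Let $V_t$, $H_t$, and $W_t$ be the expectations of these three quantities over the process. By the data processing inequality,
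$$H_t-W_t\le I(Z;Y)\le R .$$

Let $p_u=\Pr(Z\in u)$, and let $B$ indicate the side of a cut on which $Z$ lies. By the chain rule, splitting $u$ by this cut increases the entropy by $p_uH(B\mid Z\in u)$. It increases the conditional entropy by $p_uH(B\mid Y,Z\in u)$. Put
$$v_{u,i}=\mathbf E[(Z_i-m_i^u)^2\mid Z\in u],\qquad\eta_{u,i}=\mathbf E[(Z_i-Y_i)^2\mid Z\in u].$$
Apply Lemma 8.1 conditionally on $Z\in u$, with $\xi=Z_i-m^u_i$ and $y=Y_i-m^u_i$. The forward equation of the finite Markov chain and Cauchy–Schwarz give
$$H_t'=\mathbf E\sum_{u,i}p_uv_{u,i}=V_t,\qquad W_t'\le\alpha\,\mathbf E\sum_{u,i}p_u\sqrt{\eta_{u,i}v_{u,i}}\le\alpha\sqrt{\eta V_t},$$
where $u$ ranges over the leaves of $\mathcal T_t$.

Since $G(r)>0$, we have $r<H(Z)=\lim_{t\to\infty}H_t$. Choose $t^*$ with $H_{t^*}=r$. By the definition of $G$, we have $V_t\ge G(H_t)$. Therefore,
$$r-R\le W_{t^*}\le\alpha\sqrt\eta\int_0^{t^*}\frac{H'_t}{\sqrt{V_t}}\,dt\le\alpha\sqrt\eta\int_0^r\frac{ds}{\sqrt{G(s)}} .$$
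Taking the infimum over $Y$ proves the lemma in this case.

For general $Z$, round every coordinate by a non-decreasing, left-continuous function with finitely many values. Choose it so that the resulting vector $Z^\varepsilon$ satisfies $\mathbf E\|Z-Z^\varepsilon\|^2\le\varepsilon^2$. Let $G^\varepsilon$ and $D^\varepsilon$ be the two curves of $Z^\varepsilon$. A nontrivial threshold test on $Z^\varepsilon$ is a threshold test on $Z$, so $\sqrt{G^\varepsilon}\ge\sqrt G-\varepsilon$. By data processing, $\sqrt{D^\varepsilon}\le\sqrt D+\varepsilon$. Apply the finite case with $\varepsilon<\sqrt{G(r)}$ and let $\varepsilon\to0$. ∎

### 8.2 Proof of Theorem 1.2

Call $R\in(0,R_0]$ *bad* if $G(R)>(100\alpha^2/\delta)\,D(R)$. Consider a bad $R$ at which $G$ is differentiable. This excludes only countably many points. Since $G(R)>0$, and $G$ is convex and tends to $0$, we have $G'(R)<0$. Put $L=G(R)/|G'(R)|$. By convexity,
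$$G(s)\ge G(R)\Big(1+\frac{R-s}L\Big)\qquad\text{for all }s\ge0.\tag{5}$$
In particular, $G\ge G(R)/2$ on $[R,R+L/2]$. Lemma 8.2 with $r=R+L/2$ gives
$$\frac L2\le\frac{\sqrt\delta}{10}\Big(L+\int_0^R\sqrt{\frac{G(R)}{G(s)}}\,ds\Big),\qquad\text{so}\qquad\int_0^R\sqrt{\frac{G(R)}{G(s)}}\,ds\ge\frac{4L}{\sqrt\delta}.$$
By (5), the points $s\le R$ with $G(s)\le G(R)/\delta$ contribute at most $L\int_1^{1/\delta}z^{-1/2}dz\le2L/\sqrt\delta$ to the last integral. Remove them and divide by $L$:
$$\int_0^{R}\mathbf 1\{G(R)<\delta G(s)\}\,\frac{|G'(R)|}{\sqrt{G(R)\,G(s)}}\,ds\ge\frac2{\sqrt\delta}.\tag{6}$$

Now integrate (6) over all bad $R$ and exchange the order of integration. For each fixed $s$,
$$\int_{\{R:\ 0<G(R)<\delta G(s)\}}\frac{|G'(R)|}{\sqrt{G(R)}}\,dR\le2\sqrt{\delta\,G(s)}.$$
So the integral of the left side of (6) is at most $2\sqrt\delta\,R_0$. Hence the bad set has measure at most $\delta R_0$. ∎

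**Remark.** For finitely supported $Z$, both proofs remain valid if the infimum defining $G$ is restricted to mixtures of the snapshots $\mathcal T_t$. Thus one growth process serves all rates.

### 8.3 Proof of Theorem 1.3

Let $\lambda=G(r)/g(r)$. It suffices to show that $\lambda=O(\gamma^2)$. If $g(0)<2g(r)$, then $G(r)\le D(0)\le2\gamma g(r)$. Otherwise, choose $L>0$ with $g(r-L)=2g(r)$.

Let $j\ge0$ be an integer and $0\le s\le r-jL$. Convexity of $\ln g$ gives $g(s)\ge2^jg(r)$. Hence
$$G(s)\ge\max\{G(r),g(s)\}\ge\sqrt{\lambda2^j}\;g(r).$$
Apply Lemma 8.2 with $R=r-L$, and split $[0,r]$ into intervals of length at most $L$, starting from the right:
$$L\le\alpha\sqrt{2\gamma}\;L\sum_{j\ge0}(\lambda2^j)^{-1/4}.$$
Thus $\lambda=O(\gamma^2)$.

Now let $Z$ be log-concave and not constant. Let $\lambda_1,\dots,\lambda_n$ be the positive eigenvalues of its covariance matrix, and define
$$D_*(R)=\min\Big\{\sum_i\lambda_ie^{-2r_i}:\ r_i\ge0,\ \sum_ir_i\le R\Big\}.$$
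This function is positive, continuous, and non-increasing. Its logarithm is convex, because $\ln\sum_i\lambda_ie^{-2r_i}$ is convex in $(r_i)$. It remains to show that $c_0D_*\le D\le D_*$ for a universal constant $c_0>0$. The function $D$ is invariant under isometries, so for this purpose we may work in the eigenbasis.

For the upper bound, add independent Gaussian noise of variance $\lambda_i/(e^{2r_i}-1)$ to $Z_i$, and let $Y_i$ be the best affine estimate of $Z_i$ from the result. If $r_i=0$, let $Y_i=\mathbf EZ_i$. Then $\mathbf E(Z_i-Y_i)^2=\lambda_ie^{-2r_i}$ and $I(Z;Y)\le\sum_ir_i$.

For the lower bound, we use the slicing theorem (Klartag and Lehec, 2025, inequality (6)). It states that, for a universal $c_0>0$, every log-concave vector with nonsingular covariance $\Sigma$ has differential entropy at least $\frac12\ln\det(2\pi e\,c_0\Sigma)$.

Take $Y$ with $I(Z;Y)\le R$. Let $\eta_i=\mathbf E(Z_i-Y_i)^2$ and $N=\{i:\eta_i<c_0\lambda_i\}$. The marginal $(Z_i)_{i\in N}$ is log-concave, and its differential entropy given $Y$ is at most $\sum_{i\in N}\frac12\ln(2\pi e\,\eta_i)$. Hence
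$$R\ge\sum_{i\in N}\frac12\ln\frac{c_0\lambda_i}{\eta_i}.$$
So the numbers $r_i=\max\{0,\frac12\ln(c_0\lambda_i/\eta_i)\}$ are feasible in the definition of $D_*(R)$. Therefore $\sum_i\eta_i\ge c_0\sum_i\lambda_ie^{-2r_i}\ge c_0D_*(R)$. ∎

## 9 Lower Bounds

### 9.1 Proof of Theorem 1.4(a)

Theorem 1.2 of Makarychev and Shan (2022) states the following. For $k_0>500$ and $\ln^3k_0/\sqrt{k_0}<\delta_0<1/100$, there is a data set on which every tree with $(1+\delta_0)k_0$ leaves costs $\Omega(\log^2k_0/\delta_0)\operatorname{OPT}_{k_0}$.

Take $\delta_0=3\delta$ and $k_0=\lceil K/(1+3\delta)\rceil$. Both the optimal tree cost and $\operatorname{OPT}_k$ are non-increasing in $k$. So every integer $k\in[k_0,K]$ has price $\Omega(\log^2K/\delta)$, and there are more than $\delta K$ such integers. ∎

### 9.2 Proof of Theorem 1.4(b)

Like the bi-criteria lower bound, our instance has random centers in a grid. Let $Q=\lfloor1/(121\delta)\rfloor\ge16$. Let $k$ be sufficiently large in terms of $Q$, and let $d=\lceil\ln^2k\rceil$. Choose $k$ centers independently and uniformly from $\{1,\dots,Q\}^d$. Let $Y$ be a uniformly random one of them, and let $Z=Y+\zeta$, where $\zeta$ is an independent uniform vector in $\{0,1\}^d$. Then $D(\ln k)\le d$.

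A *box* is a product $u=I_1\times\dots\times I_d$ of nonempty intervals of $\{1,\dots,Q+1\}$. Define
$$\pi_u(y)=\Pr(y+\zeta\in u),\qquad p_u=\mathbf E\,\pi_u(Y),\qquad f_u=\mathbf E\Big[\pi_u(Y)\ln\frac1{\pi_u(Y)}\Big].$$
For a partition into boxes, the conditional entropy of the box of $Z$ given $Y$ equals $\sum_uf_u$. Let $\bar p_u$ and $\bar f_u$ denote the same quantities when $Y$ is uniform on all of $\{1,\dots,Q\}^d$.

By Hoeffding's inequality and a union bound over the pairs of centers and the at most $(Q+1)^{2d}$ boxes, we can fix centers such that:

* any two centers are at distance at least $Q\sqrt d/4$;
* $|p_u-\bar p_u|\le k^{-1/3}$ and $|f_u-\bar f_u|\le k^{-1/3}$ for every box $u$.

**Lemma 9.1.** *Every box satisfies $\bar f_u\ge\frac{\ln2}{2Q}\,\bar p_u\ln(1/\bar p_u)$.*

*Proof.* Let $Y$ be uniform on the grid and $t_i=\Pr(Z_i\in I_i)$, so that $\bar p_u=\prod_it_i$. On the event $Z\in u$, the quantity $\ln(1/\pi_u(Y))$ equals $\ln2$ times the number of coordinates $i$ in which exactly one of $Y_i$ and $Y_i+1$ belongs to $I_i$. If $t_i<1$, at least one value of $Y_i$ has this property. So, conditioned on $Z\in u$, coordinate $i$ is counted with probability at least $1/(2Qt_i)\ge\ln(1/t_i)/(2Q)$. Sum over $i$. ∎

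Fix a tree $\mathcal T$, and identify its nodes with boxes, discarding nodes that contain no grid point. Estimate $Y$ by the center closest to $\mathcal T(Z)$, and let $\varepsilon$ be the probability of error. An error implies $\|Z-\mathcal T(Z)\|\ge Q\sqrt d/8-\sqrt d\ge Q\sqrt d/16$. Hence
$$\mathbf E\|Z-\mathcal T(Z)\|^2\ge\varepsilon\,Q^2d/256.\tag{7}$$
By Fano's inequality, $I(\text{leaf};Y)\ge(1-\varepsilon)\ln k-\ln2$.

Call a node *small* if $\bar p_u\le k^{-1/4}$. Let $\mathcal S$ be the set of small nodes with no small proper ancestor. A cut changes only one factor $t_i$, and each factor is at least $1/(2Q)$. So every $u\in\mathcal S$ has $\bar p_u\ge k^{-1/4}/(2Q)$. For large $k$, Lemma 9.1 shows that both $\bar p_u$ and $\bar f_u$ exceed $2k^{-1/3}$. Consequently,
$$f_u\ge\frac{\bar f_u}2\ge\frac{\ln2}{16Q}\,\bar p_u\ln k\ge\frac{p_u\ln k}{50Q}\qquad\text{for all }u\in\mathcal S.$$

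At most $k^{1/4}$ leaves are not small. For each of them, the probability that $Z$ reaches it and the estimate is correct is at most $1/k$. Thus $\sum_{u\in\mathcal S}p_u\ge1-\varepsilon-k^{-3/4}$. Truncating the tree at $\mathcal S$ shows that $H(\text{leaf}\mid Y)\ge\sum_{u\in\mathcal S}f_u$. For large $k$, we conclude that
$$H(\mathcal T)=I(\text{leaf};Y)+H(\text{leaf}\mid Y)\ge\Big(1+\frac1{60Q}-2\varepsilon\Big)\ln k.\tag{8}$$

Inequalities (7) and (8) are linear, so they hold in expectation for random trees. Let $R_0=(1+\frac1{120Q})\ln k$. A random tree of expected entropy at most $R_0$ has $\mathbf E\,\varepsilon\ge1/(240Q)$, and hence expected cost $\Omega(Qd)$. So $G(R)=\Omega(d/\delta)$ and $D(R)\le d$ for all $R\in[\ln k,R_0]$. By the choice of $Q$, this interval contains $[(1-\delta)R_0,R_0]$. ∎
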